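# Online PCA with Optimal Regret for Every Rotation Invariant Class of Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Principal Component Analysis (PCA) with linear loss. Nie, Kotłowski and Warmuth (2016) determined its minimax regret, up to constants, for two classes of positive semidefinite instance matrices: those of bounded trace and those of bounded spectral norm. We determine it for *every* compact rotation invariant class of symmetric matrices. The result holds for every dimension $n$, rank $k$ and number of trials $T$, and the constants are absolute. The class need not be convex or symmetric about the origin.

The minimax regret is given by a formula involving only scalar random variables. For positive semidefinite Schatten balls, the formula gives rates that can be polynomially smaller than the known bounds. We also give one algorithm that is not told the class and is optimal for all classes at once whenever $T\ge n/\min\{k,n-k\}$.

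**Keywords:** online learning, minimax regret, PCA, $k$-sets, Schatten norms, Follow the Regularized Leader

## 1. Introduction

PCA replaces a data point $x\in\mathbb R^n$ by its projection $Px$ onto a subspace of dimension $k$, where $1\le k<n$. The squared error is $\operatorname{tr}((I-P)xx^\top)$. This is linear in $P$, and it remains meaningful when $xx^\top$ is replaced by any symmetric *instance matrix* $X$.

In the online problem (Warmuth and Kuzmin, 2008), the algorithm draws a random projection of rank $k$ before it sees the instance $X_t$. Its expected loss depends only on the mean $W_t$ of this projection, which can be any element of
$$\mathcal W_k=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W=k\}.$$
The *regret* after $T$ trials is
$$\mathcal R=\max_{W\in\mathcal W_k}\sum_{t=1}^T\operatorname{tr}\big((W-W_t)X_t\big).$$
The *minimax regret* $V_T(\mathcal X)$ is the smallest regret that can be guaranteed on all sequences from a set $\mathcal X$.

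Put $m=n-k$ and $r=\min\{k,m\}$. Nie et al. (2016) showed that, for positive semidefinite instances and large enough $T$, the minimax regret has order

- $\sqrt{Tk}$ if the trace is at most one and $k\le n/2$,
- $m\sqrt{T\log(n/m)/n}$ if the trace is at most one and $k\ge n/2$,
- $r\sqrt{T\log(n/r)}$ if the spectral norm is at most one.

What happens under other assumptions on the spectrum? We answer this for every *class*, meaning a nonempty compact set of symmetric matrices closed under $X\mapsto OXO^\top$ for orthogonal $O$.

To state the answer we normalize the problem. Subtracting $\frac{\operatorname{tr}X}{n}I$ from an instance leaves the regret unchanged. So does replacing $(W,X)$ by $(I-W,-X)$, which we do when $k>n/2$. The parameter set is then $\mathcal W_r$ and all instances have trace zero. Let $\mathcal L\subset\mathbb R^n$ be the convex hull of the eigenvalue vectors, in all orders, of the normalized instances.

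For $N\le n/2$, call a random variable $\xi$ *$N$-admissible* if
$$\xi=d_J\qquad\text{and}\qquad\mathbb E\,\xi\ge0,$$
where $d$ is a finitely supported random vector in $\mathcal L$, and $J$ is independent of $d$ and uniform on $\{1,\dots,N\}$. With $\xi_1,\xi_2,\dots$ denoting independent copies of $\xi$, define
$$\phi(N,\tau)=\sup_{\xi\ N\text{-admissible}}\mathbb E\sqrt{\xi_1^2+\dots+\xi_\tau^2}.$$
Let $N_s=2^sr$, and let $S$ be the largest integer with $N_S\le n/2$. Maximizing over nonnegative integers $\tau_s$, put
$$F_T=\max_{\tau_0+\dots+\tau_S\le T}\ \sum_{s=0}^S\phi(N_s,\tau_s).$$
Our main result (Corollary 4.2) is that, for every class and all $n$, $k$ and $T$,
$$\boxed{V_T(\mathcal X)=\Theta(rF_T).}\tag{1.1}$$
All constants hidden in $O$ and $\Theta$ in this paper are absolute.

The formula describes a knockout tournament among coordinates. Stage $s$ lasts $\tau_s$ trials and reduces $2N_s$ candidates to $N_s$. The condition $\mathbb E\,\xi\ge0$ ensures that the algorithm cannot profit by moving its weight to eliminated coordinates. This condition accounts for the difference between gains and losses, and for the difference between small and large $k$.

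### 1.1 Related Work and Our Contribution

The closest work is Nie et al. (2016). They obtain their optimal upper bounds from two versions of the Matrix Exponentiated Gradient (MEG) algorithm, chosen according to the case. They also treat loss budgets. Their budget bound is the same for both of their classes, so it settles all classes in between. Their time dependent bounds differ, and these are the bounds we generalize. Our lower bound builds on their tournament argument (their Lemma F.3), allowing each stage its own length and distribution.

Later work on online PCA addresses running time (Allen-Zhu and Li, 2017; Carmon et al., 2019), memory (Buzaglo et al., 2026) and bandit feedback (Blanchard et al., 2026). Kakade et al. (2012) give regret upper bounds from Schatten norm regularizers.

For general online linear optimization over convex, centrally symmetric sets, Srebro et al. (2011) show that some regularizer is optimal up to a logarithmic factor. Gatmiry et al. (2024) remove this factor from the asymptotic rate, and name sets without central symmetry as an open direction. Symmetry matters: Kwon and Perchet (2016) show that sparse gains and sparse losses have different rates already in the expert setting.

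We contribute the following.

1. We prove the characterization (1.1), with no symmetry assumption and no restriction on $T$.
2. We give one algorithm that attains it for all classes simultaneously when $T\ge n/r$.
3. We derive explicit rates. For example, on the positive semidefinite Schatten 3-ball with $m=\sqrt n$, the minimax regret for large $T$ is $\Theta(n^{7/24}\sqrt T)$. The bounds cited above give at best $O(n^{1/3}\sqrt T)$.

### 1.2 Outline of the Paper

Section 2 defines the algorithms. Section 3 bounds their regret and compares the bounds with earlier ones. Section 4 gives the matching lower bound, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The Online Algorithms

We work with normalized instances and call $\operatorname{tr}(W_tX_t)$ the *gain* of the algorithm. The basic algorithm is a version of Follow the Regularized Leader in which weights of different magnitudes have different learning rates.

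Divide $[0,1]$ into *layers*: $[4^{-s-1},4^{-s}]$ for $0\le s<S$, and $[0,4^{-S}]$ for $s=S$. Let $h_s$ be the length of layer $s$. Let $f_s$ be the continuous function that is $0$ to the left of this layer, $1$ to its right, and affine on it. Put $\omega_s(w)=\int_0^wf_s$. For $w\in[0,1]$,
$$\sum_sh_sf_s(w)=w,\qquad 0\le\omega_s(w)\le w.\tag{2.1}$$
Functions are applied to symmetric matrices through their eigenvalues.

The algorithm monitors two statistics of the eigenvalue vector $a$ of an instance. For $\ell>0$ let $H_\ell(x)=x^2/(|x|+\ell)$.

- $g_N(a)$ is the average of the $N$ largest of the numbers $\max\{a_j,0\}$.
- $Q_N(a;\ell,\delta)$ is the average of the $N$ largest of the numbers $H_\ell(a_j)\,\mathbf 1\{a_j\notin[-\delta\ell,0]\}$.

The statistic $Q_N$ is nonincreasing in $\ell$ and in $\delta$, and tends to zero as $\ell\to\infty$.

**The Layered algorithm.** There is one parameter $\nu>0$. Each layer keeps numbers $\ell_s$ and $b_s$, initially $\ell_s=0$ and $b_s=\nu$. We write $\delta_s=\nu/b_s$ and call the layer *active* if $b_s>\nu$. Trial $t$ has four steps.

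1. *Leader step.* Choose
$$U_t\in\operatorname*{argmax}_{U\in\mathcal W_r}\Big(\sum_{i<t}\operatorname{tr}(UX_i)-\sum_s\ell_s\operatorname{tr}\omega_s(U)\Big).$$
2. *Shrinking step.* Put $E_s=f_s(U_t)$ and
$$\widehat E_s=\begin{cases}E_s^2(E_s+4\delta_sI)^{-1}&\text{if layer $s$ is active,}\\0&\text{otherwise,}\end{cases}\qquad\widehat U=\sum_sh_s\widehat E_s.$$
3. *Mixing step.* Predict with
$$W_t=(1-\gamma)\widehat U+\gamma I,\qquad\gamma=\frac{r-\operatorname{tr}\widehat U}{n-\operatorname{tr}\widehat U}.$$
4. *Tuning step.* Let $a$ be the eigenvalue vector of $X_t$. Replace each $b_s$ by $\max\{b_s,g_{N_s}(a)\}$ and update $\delta_s$. For each layer that is now active, replace $\ell_s$ by the least $\ell\in\{\nu,2\nu,4\nu,\dots\}$ with
$$\ell\ge\ell_s\qquad\text{and}\qquad Q_{N_s}(a;\ell,\delta_s)\le\nu.$$

By (2.1) we have $0\preceq\widehat U\preceq U_t$, and hence $W_t\in\mathcal W_r$.

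The shrinking step is what allows $Q_N$ to ignore small negative eigenvalues. Its factor $E(E+4\delta I)^{-1}$ resembles the one in implicit exploration (Kocák et al., 2014), although it serves a different purpose here. Increasing the regularization in response to the data is in the spirit of de Rooij et al. (2014).

**The Restarted algorithm.** A doubling trick removes the parameter $\nu$, leaving only $n$, $k$ and $T$ as inputs. Let $D(X)$ be the sum of the $r$ largest absolute eigenvalues of a normalized instance $X$.

In the initial phase, set $\nu=0$ and predict $\frac rnI$. This phase closes with the first nonzero instance. Each later phase runs a fresh copy of the Layered algorithm and closes with the first trial after which $\sum_s\ell_s>2T\nu$. Whenever trial $t$ closes a phase, set
$$\nu\leftarrow\max\Big\{2\nu,\ \frac{D(X_t)}{rT}\Big\}.\tag{2.2}$$

## 3. Upper Bounds on the Regret

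### 3.1 Upper Bounds for the Layered and Restarted Algorithms

The analysis has two parts. The first bounds the regret by the regularization that the algorithm ends up using. It makes no reference to a class.

**Lemma 3.1** *On any sequence of $t$ normalized instances, the Layered algorithm has regret at most*
$$r\Big(216\,t\nu+577\sum_s\ell_s\Big),$$
*where the $\ell_s$ are the values after trial $t$.*

The second part shows that the algorithm uses much regularization only if the class admits a strong tournament.

**Lemma 3.2** *If all instances come from $\mathcal X$ and $T\nu>5F_T$, then $\sum_s\ell_s\le2T\nu$ at all times.*

The proofs are in Appendices A and B. Let $D_{\max}$ be the maximum of $D(X)$ over the normalized class.

**Theorem 3.3** *For every class $\mathcal X$ with $F_T>0$, the following hold on all sequences of $T$ instances from $\mathcal X$.*

*(a) The Layered algorithm with $\nu=6F_T/T$ has regret $O(rF_T)$.*

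*(b) The Restarted algorithm has regret $O(rF_T+D_{\max})$. This is $O(rF_T)$ if $T\ge n/r$.*

The case $F_T=0$ is trivial. A uniformly random coordinate of any $a\in\mathcal L$ has mean zero and is $N$-admissible for every $N\le n/2$. Thus $F_T=0$ forces $\mathcal L=\{0\}$, and every algorithm has regret zero.

**Proof** Part (a) is immediate from the two lemmas.

For (b), regret is subadditive over consecutive blocks of trials. A trial that closes a phase contributes at most $2D(X_t)$. By (2.2), this is at most $2rT\nu$ for the new value of $\nu$. By Lemma 3.1, the remaining trials of a phase with parameter $\nu$ contribute $O(rT\nu)$. The values of $\nu$ at least double, so the total regret is $O(rT\nu_{\rm last})$, where $\nu_{\rm last}$ is the last value computed.

By Lemma 3.2, a phase can close only if $T\nu\le5F_T$. Hence
$$rT\nu_{\rm last}\le\max\{10rF_T,\ D_{\max}\}.$$

Finally, suppose $T\ge n/r$. Let $\xi$ be a uniformly random eigenvalue of an instance attaining $D_{\max}$, and put $\ell=D_{\max}/r$. Convexity of $H_\ell$, applied to the $r$ largest absolute eigenvalues, gives
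$$T\,\mathbb EH_\ell(\xi)\ge\frac{Tr}{n}H_\ell(\ell)\ge\frac\ell2.$$
Lemma E.1 yields $F_T\ge\phi(r,T)\ge\ell/2$. Thus $D_{\max}\le2rF_T$. ■

### 3.2 Comparison of the Regret Upper Bounds

For the two classes of Nie et al. (2016), the quantity $rF_T$ reproduces their rates for all $T$ (Appendix D). For a general class and large $T$, only second moments matter. Define
$$v(N)=\sup\{\mathbb E\,\xi^2:\ \xi\text{ is $N$-admissible}\}.$$

**Theorem 3.4** *For every class and every $T$,*
$$F_T\le\sqrt{T\sum_{s=0}^Sv(N_s)}.$$
*If $T\ge2n\log_2(n/r)$, the two sides differ by a factor of at most $2\sqrt2$, and $rF_T$ has the orders listed in Table 3.1.*

The proof is in Appendix D.

| Positive semidefinite instances with | Rank | Order of $rF_T$ |
|---|---|---|
| Schatten $p$-norm at most 1 | $k\le\frac n2$ | $k^{1-1/q}\sqrt{T\min\{q,\log\frac nk\}}$ |
| Schatten $p$-norm at most 1 | $k>\frac n2$ | $m\sqrt{\dfrac{T\beta\left(\log(1+\frac1{m\beta})+\min\{q,\log\frac nm\}\right)}{(1+m\beta)^{1/(q-1)}}}$ |
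| $j$-th largest eigenvalue at most $\alpha_j$ for all $j$ | $k\le\frac n2$ | $k\sqrt{T\sum_{j=1}^n\frac{\alpha_j^2}{k+j}}$ |

*Table 3.1: Here $1\le p\le\infty$, $q=\max\{p,2\}$, $\beta=n^{-1/p}$ and $\alpha_1\ge\dots\ge\alpha_n\ge0$. Section 4 shows that every entry is optimal. The cases $p=1$ and $p=\infty$ are those of Nie et al. (2016).*

The upper bound in the first row also follows from Schatten norm regularization (Kakade et al., 2012).

For the second row, Schatten norm regularization gives $O(m^{1-1/q}\sqrt{qT})$. The loss budget bound for MEG, with budget $Tm\beta$, has leading term of order $m\sqrt{T\beta\log(n/m)}$. When $p=3$ and $m=\sqrt n$, both are at least of order $n^{1/3}\sqrt T$, while the table gives $n^{7/24}\sqrt T$.

The third row identifies when eigenvalue decay removes the dependence on the dimension. For fixed $k$ and a fixed sequence $(\alpha_j)$, regret of order $\sqrt T$ uniformly in $n$ is possible exactly when $\sum_j\alpha_j^2/j<\infty$. Decay as slow as $\alpha_j=1/\log(j+1)$ suffices, although it bounds no Schatten $p$-norm with finite $p$.

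## 4. General Lower Bounds and Optimal Algorithms

The matching lower bound uses only diagonal instances, drawn without looking at the algorithm's predictions.

**Theorem 4.1** *For every class $\mathcal X$, every $T$ and every algorithm, some sequence of $T$ diagonal instances from $\mathcal X$ forces regret at least $rF_T/(3\sqrt2)$.*

The proof is in Appendix C. Together with Theorem 3.3, it gives our main result.

**Corollary 4.2** *For all $1\le k<n$, all $T\ge1$ and every compact rotation invariant class $\mathcal X$,*
$$V_T(\mathcal X)=\Theta(rF_T).$$
*If $T\ge n/r$, the Restarted algorithm has regret $O(V_T(\mathcal X))$ simultaneously for all such classes.*

On diagonal instances only the diagonal of $W_t$ matters. The same formula therefore gives the minimax regret of learning $k$-sets, and of the expert setting, for every compact permutation invariant set of gain vectors.

Some restriction on $T$ is needed for simultaneous optimality. Take $r=1$ and $1\ll T\ll n$, and put $X=e_1e_1^\top-I/n$. An algorithm that is optimal for the class generated by $\varepsilon X$ has regret $O(\varepsilon\sqrt T)$ when this instance is repeated. So $(W_t)_{11}\ge3/4$ in some trial. Present $-X$ in that trial instead, followed by zero matrices. For small $\varepsilon$ the regret is $\Omega(1)$. On the class generated by $\varepsilon X$, $-X$ and $0$, however, the constant prediction $I/n$ has regret at most $T/n$.

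## 5. Conclusion

For every rotation invariant class of instances, a knockout tournament is an optimal adversary for online PCA up to an absolute constant. Follow the Regularized Leader with a layered regularizer and a shrinking step matches it, and the layers can be tuned from the observed spectra.

We have not optimized the constants. The algorithms use eigendecompositions, as MEG does. It would be interesting to find a comparable formula for classes without central symmetry when the principal directions carry unequal weights.

## Appendix A. Proof of Lemma 3.1

We first analyze one layer in one trial. We repeatedly use a simple fact. If $M\ge N$, a sum of at most $M$ entries of a nonnegative vector is at most $M$ times the average of its $N$ largest entries.

**Lemma A.1** *Let $0\preceq E,E'\preceq I$, let $X$ be symmetric with eigenvalue vector $a$, and put $M=N+\operatorname{rank}E+\operatorname{rank}E'$. Then*
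$$\operatorname{tr}(E'X)\le Mg_N(a).\tag{A.1}$$
*For $\ell,\delta>0$ and $\widehat E=E^2(E+4\delta I)^{-1}$,*
$$\operatorname{tr}\big((E'-\widehat E)X\big)-\frac\ell2\|E'-E\|_F^2\le M\big(4\delta g_N(a)+2Q_N(a;\ell,\delta)\big).\tag{A.2}$$

**Proof** The quantity $\operatorname{tr}(E'X)$ is at most the sum of the $\operatorname{rank}E'$ largest numbers $\max\{a_j,0\}$. This gives (A.1).

For (A.2), put $Z=E'-E$ and $G=E(E+4\delta I)^{-1}$. Then
$$0\preceq G\preceq I,\qquad\widehat E=EG,\qquad E-\widehat E=4\delta G.$$
Split $X$ spectrally as $X=X'-Y$, where $-Y$ contains the eigenvalues in $[-\delta\ell,0]$. Thus $0\preceq Y\preceq\delta\ell I$.

*The part $X'$.* Let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values. The matrix $Z$ has rank at most $M$ and spectral norm at most one. By von Neumann's trace inequality,
$$\begin{aligned}
\operatorname{tr}(ZX')-\frac\ell4\|Z\|_F^2
&\le\sum_{j\le\min\{M,n\}}\ \max_{0\le z\le1}\Big(z\sigma_j-\frac\ell4z^2\Big)\\
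&\le\sum_{j\le\min\{M,n\}}\min\{\sigma_j,\sigma_j^2/\ell\}\ \le\ 2MQ_N(a;\ell,\delta).
\end{aligned}$$
Since $G$ and $E$ have the same rank, the argument for (A.1) also gives
$$\operatorname{tr}\big((E-\widehat E)X'\big)=4\delta\operatorname{tr}(GX')\le4\delta Mg_N(a).$$

*The part $Y$.* Define
$$\widetilde Y=Y-(I-G)Y(I-G)=GY+(I-G)YG.$$
The first expression shows $\widetilde Y\preceq Y$. The second, with $Y^2\preceq\delta\ell Y$, shows
$$\|\widetilde Y\|_F^2\le4\operatorname{tr}(G^2Y^2)\le4\delta\ell\operatorname{tr}(G^2Y).$$
Using $E'\succeq0$ and the fact that $E$ commutes with $G$, we get
$$\begin{aligned}
\operatorname{tr}(E'Y)&\ge\operatorname{tr}(E\widetilde Y)+\operatorname{tr}(Z\widetilde Y)\\
&\ge\operatorname{tr}\big(E(2G-G^2)Y\big)-\frac1\ell\|\widetilde Y\|_F^2-\frac\ell4\|Z\|_F^2\\
&\ge\operatorname{tr}\big((2EG-(E+4\delta I)G^2)Y\big)-\frac\ell4\|Z\|_F^2\\
&=\operatorname{tr}(\widehat EY)-\frac\ell4\|Z\|_F^2.
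\end{aligned}$$
Adding the bounds for the two parts proves (A.2). ■

**Proof of Lemma 3.1**

*Step 1: reduction to single trials.* This step is the standard analysis of Follow the Regularized Leader. Let $R_i(U)=\sum_s\ell_s\operatorname{tr}\omega_s(U)$ be the regularizer in trial $i$, and let $\Delta_i$ be its Bregman divergence. Let $\Phi_i$ be the maximum in the leader step, so that $\Phi_1=0$. Define $U_{t+1}$ and $\Phi_{t+1}$ by one further leader step.

Since $R_{i+1}\ge R_i$, first order optimality of $U_i$ gives
$$\Phi_{i+1}\le\Phi_i+\operatorname{tr}(U_{i+1}X_i)-\Delta_i(U_{i+1},U_i).$$
By (2.1), $R_{t+1}\le r\sum_s\ell_s$ on $\mathcal W_r$. Hence, with the final values of $\ell_s$,
$$\mathcal R\le r\sum_s\ell_s+\sum_{i=1}^t\Big[\operatorname{tr}\big((U_{i+1}-W_i)X_i\big)-\Delta_i(U_{i+1},U_i)\Big].\tag{A.3}$$

*Step 2: one trial.* Fix a trial and use the parameter values before its tuning step. Write $U,U',X$ for $U_i,U_{i+1},X_i$, and put $E_s'=f_s(U')$. Since $0\le f_s'\le1/h_s$ almost everywhere,
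$$\omega_s(y)-\omega_s(x)-f_s(x)(y-x)\ge\frac{h_s}2\big(f_s(y)-f_s(x)\big)^2.$$
Apply this to every eigenvalue $x$ of $U$ and $y$ of $U'$. Weight each inequality by the squared inner product of the two eigenvectors, and sum. This yields
$$\Delta_i(U',U)\ge\sum_s\frac{h_s\ell_s}2\|E_s'-E_s\|_F^2.$$

Let $M_s=N_s+\operatorname{rank}E_s+\operatorname{rank}E_s'$, and define
$$c_s=\begin{cases}4\delta_sg_{N_s}(a)+2Q_{N_s}(a;\ell_s,\delta_s)&\text{if layer $s$ is active,}\\g_{N_s}(a)&\text{otherwise.}\end{cases}$$
Since $U'=\sum_sh_sE_s'$, Lemma A.1 gives
$$\operatorname{tr}\big((U'-\widehat U)X\big)-\Delta_i(U',U)\le\sum_sh_sM_sc_s.$$

We next bound the cost of the mixing step. Because $\operatorname{tr}X=0$,
$$\operatorname{tr}\big((\widehat U-W_i)X\big)=\gamma\operatorname{tr}(\widehat UX)\le\gamma\,rg_r(a).$$
We also have
$$\gamma\le\frac2n\sum_sh_s\operatorname{tr}(E_s-\widehat E_s),\qquad rg_r(a)\le N_sg_{N_s}(a)\le\frac n2g_{N_s}(a).$$
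The trace of $E_s-\widehat E_s$ is at most $4\delta_sM_s$ for an active layer, and at most $M_s$ otherwise. So mixing costs at most another $\sum_sh_sM_sc_s$.

It remains to bound $\sum_sh_sM_s$. First, $\sum_sh_sN_s\le2r$. Next, an eigenvalue $w$ of $U$ contributes to the rank of $E_s$, for $s<S$, only if $4^{-s-1}<w$. These layers have total length at most $4w$, so
$$\sum_{s<S}h_s\operatorname{rank}E_s\le4r.$$
The last layer contributes at most $4^{-S}n\le4r$, because $n<4N_S$. The same bounds hold for $U'$. Thus $\sum_sh_sM_s\le18r$, and the bracket in (A.3) is at most
$$36\,r\max_sc_s.\tag{A.4}$$

*Step 3: tuning.* Fix a layer, drop its index, and let primes denote values after the tuning step. We claim
$$c\le6\nu+4(b'-b)+8(\ell'-\ell).\tag{A.5}$$

Suppose the layer is active after tuning. Then $\delta'<1$ and $Q_N(a;\ell',\delta')\le\nu$. Every entry with $|a_j|>\ell'$ lies outside $[-\delta'\ell',0]$ and satisfies $|a_j|\le2H_{\ell'}(a_j)$. Therefore
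$$\text{the average of the $N$ largest }|a_j|\text{ is at most }\ell'+2\nu.\tag{A.6}$$

If the layer was inactive before tuning, then $c\le b'=\nu+(b'-b)$, which proves (A.5). If it was active, then
$$\delta g_N(a)\le\delta b'\le\nu+(b'-b).$$
If $\ell'=\ell$, monotonicity in $\delta$ gives $Q_N(a;\ell,\delta)\le\nu$. Otherwise $\ell'\ge2\ell\ge2\nu$, and (A.6) gives
$$Q_N(a;\ell,\delta)\le2\ell'\le4(\ell'-\ell).$$
This proves (A.5) in all cases.

The final values satisfy $b_s-\nu\le2\ell_s$. For an inactive layer both sides vanish. For an active layer, apply (A.6) at the last increase of $b_s$ and use $\ell_s\ge\nu$.

All increments in (A.5) are nonnegative. Hence the sum of $\max_sc_s$ over the $t$ trials is at most
$$6t\nu+\sum_s\big(4(b_s-\nu)+8\ell_s\big)\le6t\nu+16\sum_s\ell_s.$$
Combining this with (A.3) and (A.4) proves the lemma. ■

## Appendix B. Proof of Lemma 3.2

We begin with a way to build vectors in $\mathcal L$. Let $a\in\mathcal L$ and let $A$ be a set of at most $N\le n/2$ indices. Move the entries indexed by $A$ to the front, and replace all other entries by their average. The resulting vector $d$ lies in $\mathcal L$, by convexity and permutation invariance. Since its entries sum to zero,
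$$\sum_{j\le N}d_j=\theta\sum_{j\in A}a_j,\qquad\theta=\frac{n-N}{n-|A|}\in[1/2,1].\tag{B.1}$$
In particular, taking the positive entries that contribute to $g_N(a)$ gives a vector whose first $N$ entries average at least $g_N(a)/2$.

**Lemma B.1** *Suppose that $\phi(N,\tau)<\tau\nu/5$ for an integer $\tau\ge1$.*

*(a) If $\tau=1$, then $g_N(a)\le\nu$ for all $a\in\mathcal L$.*

*(b) If $a,a'\in\mathcal L$ and $b=g_N(a')>\nu$, then $Q_N(a;\tau\nu,\nu/b)\le\nu$.*

**Proof** The construction above shows $g_N(a)/2\le\phi(N,1)$, which gives (a).

For (b), put $\ell=\tau\nu$ and $\delta=\nu/b<1$. Suppose that $Q=Q_N(a;\ell,\delta)>\nu$. Let $A$ index the nonzero terms in this average, and build $d$ from $a$ and $A$.

A negative entry $a_j$ with $j\in A$ has $|a_j|>\delta\ell$, and hence $H_\ell(a_j)\ge\delta|a_j|/2$. By (B.1), the first $N$ entries of $d$ therefore average at least $-2Q/\delta$. From $a'$, build a vector $d'$ whose first $N$ entries average at least $b/2$.

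Choose $d$ with probability $\nu/(5Q)<1/5$, and $d'$ otherwise. Let $\xi$ be a uniformly random entry among the first $N$ of the chosen vector. Then
$$\mathbb E\,\xi\ge-\frac{2\nu}{5\delta}+\frac45\cdot\frac b2=0,\qquad\mathbb EH_\ell(\xi)\ge\frac\nu5.$$
So $\xi$ is admissible. Lemma E.1 gives $\phi(N,\tau)\ge\tau\nu/5$, a contradiction. ■

**Proof of Lemma 3.2** Let $\tau_s$ be the least positive integer with $\phi(N_s,\tau_s)<\tau_s\nu/5$. It exists because $\mathcal L$ is bounded, so that $\phi(N_s,\tau)/\tau\to0$.

We have $\sum_s(\tau_s-1)<T$. Otherwise we could choose nonnegative integers $\tau_s'\le\tau_s-1$ with sum $T$, and obtain
$$F_T\ge\sum_s\phi(N_s,\tau_s')\ge T\nu/5>F_T.$$

If $\tau_s=1$, Lemma B.1(a) shows that layer $s$ never becomes active, so $\ell_s=0$. If $\tau_s\ge2$, Lemma B.1(b) and monotonicity show that every $\ell\ge\tau_s\nu$ passes the test on $Q_{N_s}$ in every tuning step. Hence
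$$\ell_s\le2^{\lceil\log_2\tau_s\rceil}\nu\le2(\tau_s-1)\nu.$$
Summing over $s$ completes the proof. ■

## Appendix C. Proof of Theorem 4.1

**Proof** Fix stage lengths $\tau_s$ with sum $T$. This is no restriction, since $\phi$ is nondecreasing in $\tau$. For each stage, fix an $N_s$-admissible variable. We first construct random gain vectors in $\mathcal L$, which we view as diagonal instances.

Start with $2N_S$ *live* coordinates and run the stages in the order $S,S-1,\dots,0$. Consider stage $s$, and write $N=N_s$, $\tau=\tau_s$ and $\xi=d_J$. Put $\rho=N/(n-N)\le1$. Pair up the $2N$ live coordinates. In each trial of the stage, do the following independently.

1. Draw $d$, and let $\bar d$ be the average of its first $N$ entries.
2. Assign these $N$ entries to the pairs in uniformly random order. In each pair, give the entry to one member, chosen by a fair coin.
3. Give the value $-\rho\bar d$ to the other $n-N$ coordinates.

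The resulting vector lies in $\mathcal L$, because it comes from $d$ by averaging the last $n-N$ entries and permuting. At the end of the stage, the member of each pair with the larger gain *in this stage* stays live. Ties are broken by a fair coin. After stage $0$, exactly $r$ coordinates are live, and we use them as the comparator.

*Gain of the algorithm.* Given the past, each live coordinate has mean $\mu=(1-\rho)\mathbb E\,\xi/2\ge0$. Every other coordinate has mean $-\rho\,\mathbb E\,\xi\le0$. The diagonal of $W_t$ is nonnegative and sums to $r$. So the algorithm's expected gain in the stage is at most $r\tau\mu$.

*Gain of the comparator.* Fix a pair, and let $\xi_i$ be the entry assigned to it in the $i$-th trial of the stage. The $\xi_i$ are independent copies of $\xi$. The gains of the two members differ by $\epsilon_i\zeta_i$, where $\zeta_i=\xi_i+\rho\bar d_i$ and the $\epsilon_i$ are independent fair signs.

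We use Khintchine's inequality $\mathbb E|\sum_i\epsilon_iz_i|\ge\|z\|_2/\sqrt2$ for real vectors $z$ (Szarek, 1976). It shows that the winner's expected gain in the stage is
$$\tau\mu+\frac12\mathbb E\Big|\sum_i\epsilon_i\zeta_i\Big|\ge\tau\mu+\frac{\mathbb E\|(\zeta_i)\|_2}{2\sqrt2}.$$
Given the draws of $d$, the mean of $\zeta_i$ is $(1+\rho)\bar d_i$. The triangle inequality and Jensen's inequality give
$$\mathbb E\|(\xi_i)\|_2\le\Big(1+\frac\rho{1+\rho}\Big)\mathbb E\|(\zeta_i)\|_2\le\frac32\,\mathbb E\|(\zeta_i)\|_2.$$

By symmetry, a live coordinate survives each later stage with conditional probability $1/2$. Given the history through stage $s$, each of its $N$ winners therefore joins the comparator with probability $2^{-s}=r/N$. So stage $s$ contributes expected regret at least
$$\frac r{3\sqrt2}\,\mathbb E\|(\xi_1,\dots,\xi_\tau)\|_2.$$

*Returning to the class.* Each gain vector is a finite convex combination of diagonals of normalized diagonal instances from $\mathcal X$. In every trial, present one of these instances, drawn with fresh randomness according to the combination. Continue to determine the winners from the underlying gain vectors. The conditional means used above and the comparator's expected gain are unchanged.

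The worst case regret is at least the expected regret. Summing over the stages and taking the supremum over the admissible variables and the stage lengths bounds it below by $rF_T/(3\sqrt2)$. To see that some sequence reaches this value, note that the supremum may be taken over all distributions on the compact set $\mathcal L$, where it is attained by weak compactness. The construction applies equally to such distributions. ■

## Appendix D. Proof of Theorem 3.4

**The general bound.** Jensen's inequality gives $\phi(N,\tau)\le\sqrt{\tau v(N)}$. The upper bound on $F_T$ follows by Cauchy–Schwarz.

For the converse, assume $\Lambda=\max_{a\in\mathcal L}\|a\|_\infty>0$. A uniformly random coordinate of a maximizer is admissible, so $v(N)\ge\Lambda^2/n$. If $\tau\ge n$, then $\ell=\sqrt{\tau v(N)}\ge\Lambda$, and every admissible variable satisfies $H_\ell(\xi)\ge\xi^2/(2\ell)$. Lemma E.1 gives $\phi(N,\tau)\ge\frac12\sqrt{\tau v(N)}$. Now choose
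$$\tau_s=n+\Big\lfloor\frac{Tv(N_s)}{2\sum_iv(N_i)}\Big\rfloor.$$
These lengths sum to at most $T$, because $S+1\le\log_2(n/r)$. They give the factor $2\sqrt2$.

**Positive semidefinite classes.** Let $\mathcal B\subset\mathbb R_{\ge0}^n$ be the convex hull of the eigenvalue vectors before normalization. For each class in Table 3.1, $\mathcal B$ is closed under decreasing coordinates toward zero. Write $\bar z$ for the average of all entries of $z$, and put $\beta=\max_{z\in\mathcal B}\bar z$. Then $\beta\mathbf 1\in\mathcal B$. We claim that $v(N)$ has the same order as
$$\max_{z\in\mathcal B}\frac1N\sum_{j\le N}z_j^2\qquad\text{if }k\le n/2,\tag{D.1}$$
$$\sup\{\mathbb Ez_J^2:\ z\text{ random in }\mathcal B,\ \mathbb Ez_J\le\beta\}\qquad\text{if }k>n/2.\tag{D.2}$$

In the first case $\xi=z_J-\bar z$, and in the second $\xi=\bar z-z_J$. In both, $\xi^2\le z_J^2+\bar z^2$. In the first case, $\bar z^2$ is at most (D.1). In the second, admissibility implies $\mathbb Ez_J\le\beta$, and $\bar z^2\le\beta^2$ is at most (D.2). This proves the upper bounds.

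For the lower bounds, set the coordinates of $z$ beyond $N$ to zero. Then $\bar z\le\frac12\mathbb E[z_J\mid z]$, so
$$\mathbb E(z_J-\bar z)^2\ge\tfrac14\mathbb Ez_J^2.$$
In the first case $\xi$ is now admissible. In the second its mean is at least $-\beta$. There we use $z$ with probability $1/3$. Otherwise we use the vector that is $0$ on the first $N$ coordinates and $\beta$ elsewhere, for which $\xi\ge\beta/2$. This mixture is admissible, which proves the claim.

**First row.** Expression (D.1) equals $N^{-2/q}$. Summing the geometric series gives
$$\sum_sv(N_s)=\Theta\big(k^{-2/q}\min\{q,\log(n/k)\}\big).$$

**Second row.** Here $\beta=n^{-1/p}$. Since $z_j\le1$, expression (D.2) is at most $\beta$. For finite $q$ we have $\sum_jz_j^q\le1$, and Hölder's inequality gives
$$\mathbb Ez_J^2\le(\mathbb Ez_J)^{1-\frac1{q-1}}(\mathbb Ez_J^q)^{\frac1{q-1}}\le\beta(N\beta)^{-\frac1{q-1}}.$$
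The smaller of these two bounds is attained within a factor of two by the following choices.

- If $N\beta\le1$, take $z=e_1$ with probability $N\beta$, and $z=0$ otherwise.
- If $N\beta>1$ and $p\le2$, take $z=e_1$.
- If $N\beta>1$ and $p>2$, put $l=\lfloor(N\beta)^{p/(p-1)}\rfloor\le N$. Take the first $l$ entries equal to $l^{-1/p}$ and the rest zero. For $p=\infty$ this means $N$ entries equal to one.

Hence $\sum_sv(N_s)$ has the order of
$$\beta\sum_{s=0}^S\max\{1,2^sm\beta\}^{-1/(q-1)}.$$
Let $K=\sum_{s=0}^S2^{-s/(q-1)}=\Theta(\min\{q,\log(n/m)\})$. If $m\beta\ge1$, the sum equals $(m\beta)^{-1/(q-1)}K$.

If $m\beta<1$, let $K'$ be the number of $s\le S$ with $2^sm\beta\le1$. Since $1/\beta\le n$, we have $K'=\Theta(\log(1+1/(m\beta)))$. The sum lies between $\max\{K,K'\}$ and $K+K'$. Both cases agree with the table.

**Third row.** Expression (D.1) equals $\frac1N\sum_{j\le N}\alpha_j^2$. For $j\le N_S$,
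$$\sum_{s:\,N_s\ge j}\frac1{N_s}=\Theta\Big(\frac1{k+j}\Big).$$
Thus $\sum_sv(N_s)$ has the order of $\sum_{j\le N_S}\alpha_j^2/(k+j)$. The terms are nonincreasing and $N_S>n/4$, so extending the sum to $n$ changes it by a factor of at most four. ■

**The two classical classes for all $T$.** Put $\theta=1$ for bounded spectral norm. For bounded trace, put $\theta=1/N$ if $k\le n/2$, and $\theta=1/n$ otherwise. Every admissible variable satisfies $|\xi|\le1$ and
$$\mathbb E\,\xi^2\le\mathbb E|\xi|\le2\,\mathbb E\max\{\xi,0\}\le2\theta.$$
Some admissible variable has $\Pr(|\xi|\ge1/2)\ge\theta$. In the three cases it comes, respectively, from the indicator of $\{1,\dots,N\}$ or its complement, from $e_1$, and from a uniformly random $e_i$.

Lemma E.1 with $\ell=\sqrt{\tau\theta}$ now gives $\phi(N,\tau)=\Theta(\min\{\tau\theta,\sqrt{\tau\theta}\})$. Maximizing over the stage lengths shows that $rF_T$ has the respective orders
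$$r\min\Big\{T,\sqrt{T\log\tfrac nr}\Big\},\qquad\min\{T,\sqrt{Tk}\},\qquad m\min\Big\{\tfrac Tn,\sqrt{\tfrac Tn\log\tfrac nm}\Big\}.$$
These are the rates of Nie et al. (2016).

## Appendix E. An Auxiliary Lemma

Estimates of the following kind are classical; see, for example, Johnson and Schechtman (1989). We include a proof of the form we need.

**Lemma E.1** *Let $\xi_1,\dots,\xi_\tau$ be independent copies of a bounded random variable $\xi$. For every $\ell>0$,*
$$\mathbb E\sqrt{\xi_1^2+\dots+\xi_\tau^2}\ge\min\{\ell,\ \tau\,\mathbb EH_\ell(\xi)\}.$$

**Proof** Let $Y=\|(\xi_1,\dots,\xi_\tau)\|_2$ and $Y'=\|(\xi_2,\dots,\xi_\tau)\|_2$. We may assume $\mathbb EY\le\ell$, so that $\mathbb EY'\le\ell$. With the convention $0/0=0$, symmetry and Jensen's inequality conditional on $\xi_1$ give
$$\mathbb EY=\tau\,\mathbb E\frac{\xi_1^2}Y\ge\tau\,\mathbb E\frac{\xi_1^2}{|\xi_1|+Y'}\ge\tau\,\mathbb E\frac{\xi_1^2}{|\xi_1|+\ell}.$$
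■
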